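# Interval Censoring, Case 2: A General Rate Formula and a Normal Limit for the NPMLE

Claude

*Autonomous unpublished manuscript*

We study the nonparametric maximum likelihood estimator (NPMLE) $\widehat F_n$ of a distribution function $F_0$ under case 2 interval censoring. We assume that $F_0$ has a positive $C^2$ density on $[0,1]$ and that the observation times have density $a(u,v)q(v-u)$. Here $a$ is positive and Lipschitz, and $sq'(s)/q(s)$ is bounded, with lower limit at zero greater than $-2$. No power law is required.

The function $q$ determines two explicit scales, $\delta_n$ and $\sigma_n$. The error of the one-step approximation to the NPMLE at an interior point is $O_p(\delta_n)$. The error of the NPMLE itself is sub-Gaussian on the scale $\sigma_n$, and there is a local minimax lower bound of this order.

If $\delta_n/\sigma_n\to0$, which happens whenever $sq'(s)/q(s)\to-1$, then for $0<t_0<1$

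$$\{\widehat F_n(t_0)-F_0(t_0)\}/\sigma_n\ \to_d\ N\big(0,\ f_0(t_0)/a(t_0,t_0)\big),$$

and this variance equals the constant in the lower bound. Thus two continuously distributed observation times can give a normal and efficient limit, at a rate within a logarithmic factor of $n^{-1/2}$. For these models the "working hypothesis" is false. We also give a random norming that requires no knowledge of $q$.

*AMS subject classifications.* Primary 62G20, 62N01; secondary 60F05.

*Key words and phrases.* Asymptotic normality, efficiency, interval censoring, nonparametric maximum likelihood, rate of convergence, working hypothesis.

## 1. Interval Censoring: The Model and Two Estimators

Let $X\sim F_0$ be an event time in $[0,1]$. Let $(U,V)$ be independent of $X$, with density $h$ on $\{0<u<v<1\}$ and marginal densities $h_1,h_2$. The times $U,V$ cut $(0,1]$ into three *cells*. For each of $n$ independent subjects we see $U_i$, $V_i$ and the cell $I_i$ containing $X_i$.

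For a function $G$ and a cell $I=(u,v]$, write $G(I)=G(v)-G(u)$. The NPMLE $\widehat F_n$ is any measurable choice of a maximizer of

$$\sum_{i=1}^n\log F(I_i)$$

over nondecreasing functions with $F(0)=0$ and $F(1)=1$.

Much of the local theory concerns a simpler object, $F_n^{(1)}$, obtained from one step of the iterative convex minorant algorithm started at $F_0$. It can be described directly. Give each endpoint $s\in(0,1)$ of $I_i$ the weight $F_0(I_i)^{-2}$ and the response $F_0(s)\pm F_0(I_i)$, with the plus sign at a right endpoint. Then $F_n^{(1)}$ is the weighted isotonic regression of these responses, extended monotonically.

The *working hypothesis* of Groeneboom and Wellner (1992, page 89) says that $\widehat F_n(t_0)$ and $F_n^{(1)}(t_0)$ have the same limit behavior.

Wellner (1995) showed that the rate of $F_n^{(1)}$ depends on how much mass $h$ places near the diagonal. He called for a theory covering as many pairs $(F_0,h)$ as possible. His Problem C asks for the rates between the known cases, and for a random norming that unifies them. We give one rate formula and one random norming for a wide class of $h$. The class contains a regime with a normal limit that the one-step estimator does not detect.

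## 2. Known Limit Theory at a Fixed Point

When $h$ is positive and continuous on the diagonal, $F_n^{(1)}(t_0)$ has rate $(n\log n)^{-1/3}$ and a Chernoff limit (Groeneboom and Wellner, 1992). Birgé (1999) constructed a histogram-type estimator with this rate. Lower bounds appear in Gill and Levit (1995) and in Groeneboom and Ketelaars (2011). For the NPMLE, Groeneboom (2025) lists both the limit law and the rate as open.

When $h$ vanishes quickly enough on the diagonal, Wellner (1995) proved that $F_n^{(1)}(t_0)$ has rate $n^{-1/3}$ and a Chernoff limit. Groeneboom (1996) obtained the same result for the NPMLE under smoothness conditions, when $V-U$ is bounded away from zero.

Normal limits for the NPMLE are known when the observation times are discrete (Yu, Schick, Li and Wong, 1998). They are also known for current status data on a sufficiently coarse grid (Tang, Banerjee and Kosorok, 2012), and when a positive fraction of the event times is seen exactly (Huang, 1999). In our models the observation times have a fixed Lebesgue density, and no event time is seen exactly.

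## 3. New Limit Theory for the NPMLE in Case 2

The following hypotheses hold throughout this section.

**(H1)** $F_0$ has a strictly positive, twice continuously differentiable density $f_0$ on $[0,1]$.

**(H2)** $h(u,v)=a(u,v)q(v-u)$, where $a$ is strictly positive and Lipschitz on $\{0\le u\le v\le1\}$. The function $q$ is strictly positive, integrable and continuously differentiable on $(0,1]$, and

$$-2<\liminf_{s\downarrow0}\frac{sq'(s)}{q(s)}\le\limsup_{s\downarrow0}\frac{sq'(s)}{q(s)}<\infty .$$

**Example 1.** Let $q(s)=s^\alpha$ with $\alpha>-1$. Under (H1), Examples 2 and 3 of Wellner (1995) have this form with $\alpha>0$.

**Example 2.** Let $q(s)=s^{-1}\{\log(e/s)\}^{-\beta}$ with $\beta>1$.

**Example 3.** Let $sq'(s)/q(s)$ alternate between $0$ and $-1$ on successive intervals of $\log(1/s)$ of lengths $2^{2^i}$, with continuous monotone transitions of unit length.

Define

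$$\omega(r)=1+\int_{r\wedge1}^1\frac{q(s)}s\,ds,\qquad \psi(\xi)=2\int_0^1(1-\cos\xi s)\frac{q(s)}s\,ds .$$

Let $\delta_n$ be the smallest positive solution of $n\delta^3\omega(\delta)=1$, and put

$$\sigma_n^2=\frac1{\pi n}\int_0^{1/\delta_n}\frac{d\xi}{1+\psi(\xi)} .\tag{3.1}$$

We shall see that $c\delta_n\le\sigma_n\le Cn^{-1/3}$. Fix $t_0\in(0,1)$ and write $v_0=f_0(t_0)/a(t_0,t_0)$.

**Theorem 3.1.** *There are constants $c,C>0$ such that, for all $n$, $t\in[0,1]$ and $x>0$,*

$$\Pr\big(|\widehat F_n(t)-F_0(t)|>x\sigma_n\big)\le Ce^{-cx^2}.$$

*Consequently $\sup_t|\widehat F_n(t)-F_0(t)|=O_p(\sigma_n\sqrt{\log n})$.*

The next result concerns the case

$$\delta_n/\sigma_n\to0.\tag{3.2}$$

If (3.2) holds only along a subsequence, all conclusions drawn from it hold along that subsequence.

**Theorem 3.2.** *Suppose that (3.2) holds. Then*

$$\{\widehat F_n(t_0)-F_0(t_0)\}/\sigma_n\to_d N(0,v_0),$$

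*and all moments converge. More generally, suppose that $t_{n1},\dots,t_{nm}\to t_0$ and*

$$\frac1{\pi n\sigma_n^2}\int_0^{1/\delta_n}\frac{\cos\xi(t_{ni}-t_{nl})}{1+\psi(\xi)}\,d\xi\to R_{il}.$$

*Then the vector $(\{\widehat F_n(t_{ni})-F_0(t_{ni})\}/\sigma_n)_{i\le m}$ converges in distribution to $N_m(0,v_0R)$.*

Condition (3.2) holds whenever $sq'(s)/q(s)\to-1$. In that case $sq(s)$ is slowly varying, so $\omega(r)\sim q(r)$ and $\psi(\xi)\sim\pi q(1/\xi)$. Hence

$$\sigma_n^2\sim\frac1{\pi^2n}\int_{\delta_n}^1\frac{dr}{r^2q(r)},\qquad \delta_n^2\sim\frac1{n\delta_nq(\delta_n)} .$$

For every fixed $K$, the range $[\delta_n,K\delta_n]$ contributes asymptotically $\pi^{-2}\log K$ to $\sigma_n^2/\delta_n^2$. The ratio therefore tends to infinity.

For the lower bound, let $\mathcal F_\epsilon$ be the set of distribution functions on $[0,1]$ whose densities satisfy $|f-f_0|\le\epsilon$.

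**Theorem 3.3.** *For every $\epsilon>0$,*

$$\liminf_{n\to\infty}\ \sigma_n^{-2}\inf_{T_n}\sup_{F\in\mathcal F_\epsilon}E_F\{T_n-F(t_0)\}^2>0,$$

*where $T_n$ ranges over all estimators. Under (3.2) the left side is at least $v_0$.*

Under (3.2), the mean squared error of the NPMLE at $F_0$ thus matches the lower bound, including the constant. This is the sense in which we call it efficient. We do not claim an upper bound that is uniform over $\mathcal F_\epsilon$.

**Theorem 3.4.** *We have $F_n^{(1)}(t_0)-F_0(t_0)=O_p(\delta_n)$. Hence the working hypothesis is false under (3.2): no deterministic norming gives the errors of $F_n^{(1)}(t_0)$ and $\widehat F_n(t_0)$ the same nondegenerate limit.*

The reason is visible in (3.1). Each dyadic scale $r\ge\delta_n$ contributes a variance of order $1/\{nr\omega(r)\}$. The one-step estimator is given the true values of $F_0$ away from $t_0$, and so it pays only for the finest scale. The NPMLE pays for all scales. Under (3.2) the finest scale, where the monotonicity constraint acts, makes a negligible contribution to the total.

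The norming can be estimated. With $w=n^{-1/4}$, let

$$\widehat\psi(\xi)=\frac2{nw}\sum_{i:\,t_0\le U_i\le t_0+w}\frac{1-\cos\xi(V_i-U_i)}{V_i-U_i}.$$

Let $\widehat\xi$ be the smallest positive root of $\xi^3=n\{1+\widehat\psi(\xi)\}$, and set

$$\widehat s_n^{\,2}=\frac{\widehat F_n(t_0+w)-\widehat F_n(t_0)}{\pi nw}\int_0^{\widehat\xi}\frac{d\xi}{1+\widehat\psi(\xi)} .$$

**Theorem 3.5.** *Both $\widehat s_n/\sigma_n$ and its reciprocal are $O_p(1)$. In particular, $\{\widehat F_n(t_0)-F_0(t_0)\}/\widehat s_n=O_p(1)$. Under (3.2) this last ratio converges in distribution to $N(0,1)$.*

**Example 1, Continued.** Here $\sigma_n\asymp\delta_n$, and

$$\sigma_n\asymp\begin{cases}n^{-1/3},&\alpha>0,\\ (n\log n)^{-1/3},&\alpha=0,\\ n^{-1/(3+\alpha)},&-1<\alpha<0.\end{cases}$$

**Example 2, Continued.** Now $\delta_n\asymp n^{-1/2}(\log n)^{\beta/2}$, and

$$\sqrt{\frac n{(\log n)^{\beta+1}}}\,\{\widehat F_n(t_0)-F_0(t_0)\}\to_d N\Big(0,\frac{v_0}{2^{\beta+1}\pi^2(\beta+1)}\Big).$$

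For $0<\lambda\le1$, the errors at $t_0$ and $t_0+n^{-\lambda/2}$ have limiting correlation $\lambda^{\beta+1}$. This resembles the fluctuations of individual random matrix eigenvalues found by Gustavsson (2005).

**Example 3, Continued.** When $\delta_n$ is at the lower end of a stretch with exponent $0$, we have $\sigma_n=n^{-1/3+o(1)}$. When it is at the lower end of a stretch with exponent $-1$, we have $\sigma_n=n^{-1/2+o(1)}$ and (3.2) holds. A single observation density can thus produce both extremes along different subsequences.

## 4. Interval Censoring with More Observation Times

Suppose that each subject has a random finite set of observation times in $(0,1)$, independent of $X$. This is the mixed case model of Schick and Yu (2000). Let $h(u,v)\,du\,dv$ be the expected number of pairs of consecutive observation times in $du\times dv$. Let $h_1$ and $h_2$ be the possibly defective densities of the first and last observation times.

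**Theorem 4.1.** *Assume (H1) and (H2). Suppose that $h_1,h_2$ are continuous on $[0,1]$, with $h_1>0$ on $[0,1)$ and $h_2>0$ on $(0,1]$. Then Theorems 3.1–3.4 hold.*

These conditions on $h_1,h_2$ are automatic in case 2. The proofs of those four theorems use nothing else about the observation scheme, so they also prove Theorem 4.1.

For example, let the visits form a stationary renewal process whose gaps have density $q$ and finite mean $\mu$. Then $h(u,v)=q(v-u)/\mu$ and $h_1(s)=h_2(1-s)=\mu^{-1}\int_s^\infty q$. The theorem applies whenever the restriction of $q$ to $(0,1]$ satisfies (H2).

## 5. Discussion and Further Problems

Wellner (1995) asked how much is gained from a second observation time. Example 2 shows that it can recover almost the whole difference between the rates $n^{-1/3}$ and $n^{-1/2}$. The designs that do so contain extremely close pairs of visits. In that example $\delta_n/\sigma_n$ is of order $(\log n)^{-1/2}$, so the normal approximation may take effect slowly.

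Several questions remain.

**A.** Is (3.2) necessary for asymptotic normality? We make no assertion about limit laws when it fails. In particular, Theorem 3.4 does not contradict the working hypothesis in Example 1.

**B.** Does Theorem 3.1 hold uniformly over densities that are merely bounded above and below?

**C.** What is the limit law of the maximal error in Example 2?

## 6. Proofs for Section 3

We first linearize local averages of the NPMLE (Lemmas 6.1–6.3). We then compare its value at a point with such averages (Lemma 6.4).

The combination of a score equation with an integral equation comes from Geskus and Groeneboom (1997, 1999). Our score equation has the form of the loop equations in Johansson (1998). Lemma 6.2 uses the mollification argument of Friedrichs (1944). The barrier in Lemma 6.4 is in the spirit of the regularity theory for nonlocal equations; see Silvestre (2006).

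### Notation and elementary bounds

Constants $c,C$ depend only on the model and may change from line to line. The symbol $\varpi$ denotes a bounded nondecreasing function with $\varpi(0+)=0$, which may also change. We drop the index $n$ from $\delta_n,\sigma_n,\widehat F_n$, and write $g=\widehat F-F_0$.

Moment norms are $\|\cdot\|_p$, Lebesgue norms are $|\cdot|_p$, and $f^\wedge$ is the Fourier transform. For convolutions, Fourier transforms and total variation (TV), functions on $[0,1]$ are extended by zero. Put $q=0$ on $(1,\infty)$, and

$$j(s)=\frac{q(s)}s,\quad m(r)=\int_0^rsq(s)\,ds,\quad d(t)=t\wedge(1-t),\quad \omega(t,r)=\omega(r)+\frac1{d(t)+r}.$$

Fix a smooth even probability density $\kappa$ supported in $[-1,1]$ with $\kappa^\wedge\ge0$. Let $\kappa_r=r^{-1}\kappa(\cdot/r)$ and $\kappa_{t,r}=\kappa_r(\cdot-t)$.

By (H2), $q$ has comparable values at comparable arguments in $(0,1]$. There is also $\gamma\in(0,1)$ such that $q(\ell)\le C(r/\ell)^{2-\gamma}q(r)$ for $\ell\le r\le1$. Integration gives, for $\ell\le r$,

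$$q(r)\le C\omega(r),\qquad m(\ell)\le C(\ell/r)^\gamma r^2\omega(r),\qquad \omega(\ell)\le C(r/\ell)^{2-\gamma}\omega(r).\tag{6.1}$$

Moreover,

$$\int_0^1(r\wedge s)j(s)\,ds\le\varpi(r),\qquad 1+\psi(\xi)\asymp\omega(1/|\xi|).\tag{6.2}$$

The first statement follows by dominated convergence, and it implies $r\omega(r)\to0$. For the second, split the integral defining $\psi$ into periods of the cosine.

Restricting the range of integration in (3.1), and using (6.1), we find

$$\frac1{nr\omega(r)}\le C\min(\sigma^2,\delta r)\qquad(r\ge c\delta).\tag{6.3}$$

Thus $\sigma\ge c\delta$ and $n\sigma^2\to\infty$. Also $1/(1+\psi(\xi))\le\min(1,Cn\delta/\xi^2)$ for $|\xi|\le1/\delta$, which gives $\sigma\le Cn^{-1/3}$. Finally, $\sigma^2\le1/(n\delta)\le C\delta$.

### The information form

Identify a cell $(u,v]$ with the point $(u,v)$, and let $\nu$ be the expected counting measure of one subject's cells. It has density $h$ on *interior* cells. On the *boundary* cells $(0,s]$ and $(s,1]$ it has densities $h_1(s)$ and $h_2(s)$. The uninformative cell $(0,1]$, possible in Section 4, contributes nothing below.

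The observed cells have law $dP=F_0(I)\,d\nu$ and empirical measure $\mathbb P_n$. By telescoping,

$$\int G(I)\,d\nu=0\qquad\text{if }G(0)=G(1)\text{ and }G(I)\text{ is integrable}.\tag{6.4}$$

For $\eta$ with $\eta(0)=\eta(1)=0$, define

$$Z(\eta)=\mathbb P_n\frac{\eta(I)}{F_0(I)},\qquad\mathcal E(\eta)=\int\frac{\eta(I)^2}{F_0(I)}\,d\nu .$$

If $\mathcal E(\eta)<\infty$, then $Z(\eta)$ has mean zero and variance $\mathcal E(\eta)/n$. The operator associated with $\mathcal E$ is

$$L\eta(u)=\int_0^1\{\eta(u)-\eta(v)\}J(u,v)\,dv+k(u)\eta(u).$$

Here $J$ is the symmetric extension of $h(u,v)/F_0(I)$, and $k=h_1/F_0+h_2/(1-F_0)$. The integral converges absolutely for Lipschitz $\eta$. The product $k(u)d(u)$ extends to a positive continuous function on $[0,1]$.

We have $J(u,v)=b(u,v)j(|u-v|)$, where $b$ is positive and Lipschitz. Write $b(u)=b(u,u)=a(u,u)/f_0(u)$. Let $L_0$ be the operator on $\mathbb R$ with kernel $j(|u-v|)$ and no potential term. Its Fourier multiplier is $\psi$.

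Since $\omega(d(u))\le Ck(u)$, we have $\mathcal E(\eta)\ge c\int(1+\psi)|\eta^\wedge|^2$. For bounded $f$, let $\eta_f$ represent the functional $\eta\mapsto\int f\eta$ in the Hilbert space $\{\mathcal E<\infty\}$. Put $|f|_*^2=\mathcal E(\eta_f)$. Splitting at $|\xi|=1/\delta$ gives

$$|f|_*^2\le C\int\frac{|f^\wedge|^2}{1+\psi}\le Cn\sigma^2|f|_1\big(|f|_1+\delta|f|_\infty\big).\tag{6.5}$$

Suppose that $f_1,f_2$ are probability densities bounded by $C/\delta$ and supported in a common interval of length $r\ge\delta$. Then $|f_1^\wedge-f_2^\wedge|\le\min(2,r|\xi|)$, and the same splitting gives

$$|f_1-f_2|_*^2\le Cn\delta r.\tag{6.6}$$

### The quantile scale

It is often convenient to replace time $s$ by $F_0(s)$, keeping the same notation. This preserves both estimators, $Z$, $\mathcal E$ and the measure $L\eta(u)\,du$. Densities $f$ are transformed as densities, so the final bounds in (6.5) and (6.6) remain valid.

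On this *quantile scale*, $F_0(I)=|I|$. By (H1) and (H2),

$$h(u,v)\asymp q(v-u),\qquad \Big|\frac{d}{dz}\log h(u+z,v+z)\Big|\le C,\qquad|\nabla\log h|\le\frac C{v-u},\tag{6.7}$$

where the derivatives exist almost everywhere. With $h=0$ outside its domain, put $w_\ell(u)=\int_0^\ell|h(u-z,u)-h(u,u+z)|\,dz$. Then, for bounded $G$,

$$\Big|\int_{\text{interior},\,|I|\le\ell}G(I)\,d\nu\Big|\le\int|G|w_\ell,\qquad\int w_\ell\le Cm(\ell).\tag{6.8}$$

We use one empirical process inequality. For a fixed bounded function $\varphi$ of the cell and $p\ge2$,

$$\Big\|\sup_R|(\mathbb P_n-P)(\varphi1_R)|\Big\|_p\le C\Big\{\sqrt{pP\varphi^2/n}+p\sup|\varphi|/n\Big\},\tag{6.9}$$

where $R$ ranges over rectangles. The bound for the mean is the VC maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1). Talagrand's (1996) inequality gives the higher moments.

Call $x$ *$p$-admissible* if $p\ge2$, $x\ge\sqrt p\,\sigma$ and $x\ge\sup_t\|g(t)\|_{2p}$.

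For $t\in[0,1]$ and $\rho\le1$, a *bump at $(t,\rho)$* is a $C^3$ function $\eta$ on $\mathbb R$ which vanishes outside $[t-\rho,t+\rho]\cap[0,1]$ and satisfies $|\eta^{(i)}|\le\rho^{-i}$ for $0\le i\le3$.

### Linearization of averages

**Lemma 6.1.** *Work on the quantile scale. Let $\eta$ be a bump at $(t,\rho)$, and put $\bar\omega=\omega(t,\rho)$. Then $|L\eta|_\infty\le C\bar\omega$. If $x\le\rho$ is $p$-admissible, then*

$$\Big\|\int gL\eta-Z(\eta)\Big\|_p\le C\rho\bar\omega\,x\,(x/\rho)^{\gamma/2}.$$

**Proof.** For $\ell\le\rho$, let $L_\ell$ be the part of the integral in $L$ with $|u-v|\le\ell$. Pair $v=u+z$ with $v=u-z$ and use (6.7). When $z>d(u)$, use instead $|\eta(s)|\le d(s)^2/\rho^2$. This gives $|L_\ell\eta|\le Cm(\ell)/\rho^2$, and $L_\ell\eta$ vanishes at distance more than $2\rho$ from $t$. Taking $\ell=\rho$ and bounding the other terms directly, we get

$$|L\eta|_\infty\le C\bar\omega,\qquad|L\eta|_1+\mathcal E(\eta)\le C\rho\bar\omega .$$

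*An exceptional event.* Let $E$ be the event that $|g(s)|\le(\rho+|s-t|)/20$ for all $s$. Monotonicity and Markov's inequality on a grid of mesh $\rho/100$ give $\Pr(E^c)^{1/(2p)}\le Cx/\rho$.

By (6.3) and (6.9), both $\int gL\eta$ and $Z(\eta)$ have $2p$-norm at most $C\rho\bar\omega x$. Hölder's inequality therefore gives the required bound on $E^c$.

*The score equation.* Write $\eta[y,y']$ for the divided difference of $\eta$, and let

$$D(I)=\eta[\widehat F(u),\widehat F(v)]-\eta[u,v].$$

For small $\epsilon$, both $\widehat F\pm\epsilon\,\eta\circ\widehat F$ are competitors in the likelihood. Hence $Z(\eta)+\mathbb P_nD=0$, that is,

$$\int gL\eta-Z(\eta)=\Big(\int gL\eta+PD\Big)+(\mathbb P_n-P)D.\tag{6.10}$$

The function $\eta[y,y']$ vanishes unless one argument is within $\rho$ of $t$. With $S=\rho+|y-t|+|y'-t|$, it satisfies

$$|\nabla\eta[y,y']|\le\frac C{\rho S},\qquad|\partial_1\partial_2\eta[y,y']|\le\frac C{\rho S^2}.$$

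Thus, on $E$, $D(I)$ vanishes unless $I$ has an endpoint in $(0,1)$ within $2\rho$ of $t$, and

$$|D(I)|\le C\frac{|g(u)|+|g(v)|}{\rho(\rho+|I|)} .$$

*The first term of (6.10).* Put $\ell=\sqrt{x\rho}$. Call interior cells of length at most $\ell$ short, and all other cells long. The function $G=\eta\circ\widehat F-\eta$ satisfies $|G|\le|g|/\rho$ and

$$G(I)=D(I)|I|+\eta[u,v]g(I)+D(I)g(I).$$

By (6.4),

$$\int gL\eta+PD=\int_{\rm short}D(I)|I|\,d\nu-\int_{\rm short}G(I)\,d\nu+\int gL_\ell\eta-\int_{\rm long}D(I)g(I)\,d\nu .$$

Apply Minkowski's inequality on $E$, using (6.8) for the second integral. Each of the first three terms has $p$-norm at most

$$Cxm(\ell)/\rho\le C\rho\bar\omega x(\ell/\rho)^\gamma .$$

The fourth has $p$-norm at most

$$Cx^2\Big(\rho^{-1}\int_\ell^\rho q+\bar\omega\Big)\le Cx^2\Big(\frac{m(\rho)}{\rho\ell}+\bar\omega\Big)\le C\rho\bar\omega\,x^2/\ell .$$

Both bounds are of the required size.

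*The second term of (6.10).* For $0<y<1$ let

$$e_y(s)=1\{\widehat F(s)>y\}-1\{s>y\}.\tag{6.11}$$

Up to sign, this is the indicator of a subinterval of $(0,1)$ with one end at $y$. Call its length $W_y$. If $W_y>w$, then $|g|\ge w$ at one of $y\pm w$. Hence $\Pr(W_y>w)\le2(x/w)^{2p}$, and $W_y\le(\rho+|y-t|)/10$ on $E$. We have

$$D(I)=\int\partial_1\eta[y,v]\,e_y(u)\,dy+\int\partial_2\eta[u,y]\,e_y(v)\,dy+\iint\partial_1\partial_2\eta[y,y']\,e_y(u)e_{y'}(v)\,dy\,dy'.$$

Fix $y$. Suppose that a nonrandom $\varphi$ is bounded by $M$, and that the $P$-integral of $\varphi^2$ over $\{u>0,\ |u-y|\le w\}$ is at most $Vw$ for all $w\le(\rho+|y-t|)/10$. Split according to the dyadic size of $W_y/x$, and use Hölder's inequality and (6.9). The resulting series is dominated by $\sum2^{i/2}2^{-i}$, so

$$\Big\|1_E\sup_R|(\mathbb P_n-P)\{\varphi\,e_y(u)1_R\}|\Big\|_p\le C\big(\sqrt{pxV/n}+pM/n\big).$$

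The same holds with $u$ and $v$ interchanged.

For the first integral in $D$, take $\varphi=\partial_1\eta[y,v]$. There are two ranges of $y$.

- If $|y-t|\le2\rho$, we may take $M=C\rho^{-2}$ and $V=C\bar\omega\rho^{-2}$.
- If $S=|y-t|>2\rho$, then $\varphi=\eta(v)/(v-y)^2$. We may take $M=CS^{-2}$ and $V=C\rho S^{-3}\bar\omega$.

Thus $\int\sqrt V\,dy\le C\sqrt{\bar\omega}$ and $\int M\,dy\le C/\rho$. The second integral is symmetric.

In the double integral we may assume by symmetry that $|y'-t|\le|y-t|$, so that $|y'-t|\le\rho$. Take $\varphi=1\{|v-t|\le2\rho,\ v<1\}$ and absorb $e_{y'}$ into the rectangle. With $S=\rho+|y-t|+|y'-t|$, we may take $M=1$ and $V=C\rho S\bar\omega$. Integrating $\sqrt V$ and $M$ against $C/(\rho S^2)$ gives the same two bounds as before. Therefore, by (6.3),

$$\|1_E(\mathbb P_n-P)D\|_p\le C\Big(\sqrt{px\bar\omega/n}+\frac p{n\rho}\Big)\le C\rho\bar\omega\,x\sqrt{x/\rho}.\qquad\square$$

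The next lemma solves $L\eta=f$ approximately by a sum of bumps.

**Lemma 6.2.** *Let $0<r\le\rho\le1$, $|f|_1\le1$ and ${\rm TV}(f)\le1/\rho$. There is a finite sum $\eta=\sum_{i\ge0}\sum_lc_{il}\eta_{il}$, where $\eta_{il}$ is a bump at $(t_{il},r_i)$ and $2^ir\le r_i\le C2^ir$, such that*

$$\sum_l|c_{il}|\,r_i\,\omega(t_{il},r_i)\le C\quad\text{for each }i,\qquad|L\eta-f|_1\le C\sqrt{r/\rho}+\varpi(r).$$

*This holds on either time scale.*

**Proof.** Since $F_0$ is a $C^3$ diffeomorphism, it suffices to work on the original scale.

Test the equation for $\eta_f$ against $\max\{-1,\min(1,\eta_f/\epsilon)\}$. The interior cells make a nonnegative contribution. Letting $\epsilon\downarrow0$ gives

$$\int k|\eta_f|\le1.\tag{6.12}$$

*Step 1: cutting off.* Let $\chi_s(u)=\min\{1,(d(u)/s-2)_+\}$. Then

$$\int|\chi_s(u)-\chi_s(v)|J(u,v)\,du\le\varpi(s)k(v).$$

Indeed, $|\chi_s(u)-\chi_s(v)|\le C\min\{1,|u-v|/d(v)\}$. By (6.2), the left side divided by $k(v)$ is bounded, and it is small when $d(v)$ is small, uniformly in $s$. When $d(v)$ is bounded below, the left side is $O(s)$.

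Now test the equation for $\eta_f$ against $\chi_sW$, where $W$ is Lipschitz. By (6.12),

$$\Big|\int\chi_s\eta_f\,LW-\int\chi_sfW\Big|\le\varpi(s)|W|_\infty.\tag{6.13}$$

*Step 2: smoothing.* We claim that, for measurable $W$ with $|W|\le1$ and for $d(t)\ge2r$,

$$\Big|\int WL\kappa_{t,r}-L(\kappa_r*W)(t)\Big|\le\{\varpi(r)+Cr/d(t)\}k(t).\tag{6.14}$$

The potential terms obey this bound because $k(u)d(u)$ is uniformly continuous and bounded below. Extend $b$ by zero outside the unit square. The other terms differ by

$$\int j(|z|)\int\beta_z(u)\{W(u)-W(u+z)\}\,du\,dz,\qquad\beta_z(u)=\kappa_{t,r}(u)\{b(u,u+z)-b(t,t+z)\}.$$

Unless $t+z$ is within $r$ of $0$ or $1$, we have $|\beta_z|_1\le Cr$ and ${\rm TV}(\beta_z)\le C$. The inner integral is then at most $C(r\wedge|z|)$, and (6.2) applies. The remaining $z$ form a set of measure at most $4r$, on which $j(|z|)\le C/d(t)^2$. This proves (6.14).

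Set $r'=\sqrt{r\rho}$ and $\eta=\kappa_r*(\chi_{r'}\eta_f)$. Integrate (6.14) against $\chi_{r'}\eta_f$, and use (6.12) and (6.13). We obtain

$$|L\eta-\kappa_r*(\chi_{r'}f)|_1\le\varpi(r')+Cr/r'.$$

Since $|\kappa_r*(\chi_{r'}f)-f|_1\le Cr'/\rho$ and $r'\le\sqrt r$, the stated error bound follows.

*Step 3: regularity.* Let $H=\chi_s\eta_f$ for any $s>0$. For a bounded Lipschitz $W$ on $\mathbb R$, we have $|L(W/b)-L_0W|\le Ck|W|_\infty$ on $(0,1)$. This uses the Lipschitz property of $b$ and the finiteness of $\int zj(z)\,dz$. By (6.12) and (6.13), $L_0H$ is therefore a signed measure of total mass norm at most $C$. Also $|H|_1\le C$.

For dyadic $z>0$, let $H_z$ be the Littlewood–Paley piece of $H$ with spectrum in $1/(2z)\le|\xi|\le2/z$. We claim that

$$|H_z|_1\le C/\omega(z).\tag{6.15}$$

This is immediate for $z>1/4$, so let $z\le1/4$. Write $\upsilon_z$ for the uniform law on $[0,z]$. The uniform law on $[2^iz,2^{i+1}z]$ has $\upsilon_z$ as a convolution factor. On each such interval contained in $(0,1]$, the function $j$ is constant up to a bounded factor. Hence the jump measure of $L_0$ dominates $\lambda\,\upsilon_z*\mu$, where $\mu$ is a probability measure and $\lambda\ge c\omega(z)$.

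The convolution semigroup $\pi_\tau=e^{-\tau L_0}$ therefore has the factor

$$\sum_{i\ge0}e^{-\lambda\tau}\frac{(\lambda\tau)^i}{i!}\,\upsilon_z^{*i}*\mu^{*i}.$$

We can write $H_z=\phi_z*H_z$, where $\phi_z=z^{-1}\phi(\cdot/z)$ and $\phi$ is a fixed Schwartz function with integral zero. By the local central limit theorem, $|\upsilon_1^{*i}*\phi|_1\to0$. So $|\pi_\tau*H_z|_1\le|H_z|_1/2$ when $\lambda\tau$ equals a sufficiently large constant. On the other hand,

$$|H_z-\pi_\tau*H_z|_1\le\tau|L_0H_z|_1\le C\tau .$$

Together these prove (6.15).

Let $\varphi$ be a Schwartz function with vanishing moments of orders zero and one, and put $\varphi_y=y^{-1}\varphi(\cdot/y)$. Then $|\varphi_y*H_z|_1\le C_\varphi\min(y/z,z/y)^2|H_z|_1$. Summing over $z$ and using (6.1),

$$|\varphi_y*H|_1\le C_\varphi/\omega(y).\tag{6.16}$$

*Step 4: decomposition.* Put $S_y=\kappa_y*(\chi_{y\vee r'}\eta_f)$. Then $S_r=\eta$, and $S_y=0$ for $y\ge1/4$. Thus $\eta$ is the finite sum over $y=2^ir$ of

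$$T_y=S_y-S_{2y}=(\kappa_y-\kappa_{2y})*(\chi_{y\vee r'}\eta_f)+\kappa_{2y}*\{(\chi_{y\vee r'}-\chi_{2y\vee r'})\eta_f\}.$$

The function in braces is supported in $\{d\le6y\}$. By (6.12), its $L^1$ norm is at most $Cy\le C/\omega(y)$. Together with (6.16) and (6.12), this gives

$$y^e\int|T_y^{(e)}(u)|\Big\{\omega(y)+\frac1{d(u)}\Big\}du\le C,\qquad0\le e\le4 .$$

Multiply $T_y$ by a smooth partition of unity at scale $y$. By the one-dimensional Sobolev inequality, the piece centered at $t$ is a bump times the coefficient

$$C\sum_{e\le4}y^{e-1}\int_{|u-t|\le y}|T_y^{(e)}(u)|\,du .$$

Summing over the pieces gives the coefficient bound. □

**Lemma 6.3.** *Work on the quantile scale. Let $x$ be $p$-admissible, $x\le\rho\le1$, $|f|_1\le1$ and ${\rm TV}(f)\le1/\rho$. With $\varepsilon=C(x/\rho)^{\gamma/8}+\varpi(x)$,*

$$\Big\|\int fg-Z(\eta_f)\Big\|_2\le\varepsilon x,\qquad\Big\|\int fg\Big\|_p\le C\sqrt{p/n}\,|f|_*+\varepsilon x .$$

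**Proof.** Take $\eta$ from Lemma 6.2 with $r=\sqrt{x\rho}$, and let $e=L\eta-f$. Then $|e|_1\le C(x/\rho)^{1/4}+\varpi(x)$. Summing Lemma 6.1 over the bumps gives

$$\Big\|\int fg-Z(\eta)\Big\|_p\le x|e|_1+Cx(x/r)^{\gamma/2},\qquad|e|_\infty\le C/r .$$

By (6.5), $\mathcal E(\eta-\eta_f)=|e|_*^2\le Cn\sigma^2|e|_1$. This proves the first assertion.

For the second, (6.3) gives $|\eta'|_\infty\le C\sum_i\{r_i^2\omega(r_i)\}^{-1}\le Cn\sigma^2/r$. By (6.9),

$$\|Z(\eta)\|_p\le C\sqrt{p/n}\,|f|_*+Cx|e|_1^{1/2}+Cx^2/r.\qquad\square$$

### From averages to point values

We stay on the quantile scale. For $\rho\le1$, let $\langle z\rangle=z$ if $z>4\rho$, and $\langle z\rangle=5\rho$ otherwise. Define

$$\Omega(u)=\int_{|s-u|>4\rho}J(u,s)\,ds+\frac{h_1(u)}{\langle u\rangle}+\frac{h_2(u)}{\langle1-u\rangle},$$

$$f_{u,\rho}(s)=\frac{J(u,s)1\{|s-u|>4\rho\}}{\Omega(u)},\qquad A_\rho(u)=\int f_{u,\rho}\,g .$$

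By (6.1) and (6.7), $\Omega(u)\asymp\omega(u,\rho)$, $|f_{u,\rho}|_1\le1$ and ${\rm TV}(f_{u,\rho})\le C/\rho$. Note that $A_1=0$.

**Lemma 6.4.** *There is a constant $C_0$ with the following property. Let $0<\theta\le1/2$, $K\ge\theta^{-C_0}$ and $p\ge C_0\log K$. Let $x$ be $p$-admissible and $t\in[0,1]$. Let $Y$ be a random variable with $\|Y\|_{2p}\le x$, and suppose that $Y=0$ if $d(t)<K^2x$. Then*

$$\Pr(|g(t)-Y|>\theta x)^{1/p}\le\frac14+C_K\frac{\sqrt{p\min(\sigma^2,\delta x)}}x+\frac4{\theta x}\sup_{\rho,u}\|A_\rho(u)-Y\|_p .$$

*The supremum is over $1\wedge Kx\le\rho\le1\wedge K^2x$ and $|u-t|\le2\rho$.*

**Proof.** We may assume $\theta x<1$. Otherwise $Y=0$ and the event is empty. By reflection of time, it suffices to treat the event $g(t)-Y>\theta x$.

A small constant $\epsilon$, depending only on the model, will be fixed in Step 3. Choose $\tau\in(0,1/2]$ with $8^{2\tau}\le1+\epsilon$. The constant $C_0$ is chosen large after $\epsilon$ and $\tau$.

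*Step 1: choosing a scale.* Consider the event

$$|Y|\le10x,\qquad|g(s)|\le10x\max\{1,|s-t|/(Kx)\}^\tau\quad\text{for all }s.\tag{6.17}$$

Monotonicity and Markov's inequality on a grid of mesh $x$ show that it fails with probability at most $CK8^{-2p}\le4^{-p}$. Assume that it holds.

Let $S_i=\sup\{g(s)-Y:|s-t|\le8^iKx\}$. Then $S_0>\theta x$ and $S_i\le20x(1+\epsilon)^{i/2}$. So $S_{i+1}\le(1+\epsilon)S_i$ for some $i\le C\log(1/\theta)$. For large $C_0$, this index satisfies $8^{i+1}\le K$.

Put $\rho=1\wedge8^iKx$. Choose $B=\theta x(1+\epsilon)^l$, with $l\ge0$ an integer, so that $B<S_i\le(1+\epsilon)B$. Then

$$\sup_{|s-t|\le\rho}(g-Y)>B,\qquad\sup_{|s-t|\le8\rho}(g-Y)\le(1+3\epsilon)B,\qquad K^{-3}\rho\le B\le\rho .$$

There are at most $C_K$ possible pairs $(\rho,B)$. We treat each as nonrandom, and write $\bar\omega=\omega(t,\rho)$.

*Step 2: a competitor.* Fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Let

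$$\phi(s)=Y+(1+3\epsilon)B-4\epsilon B\chi((s-t)/\rho),\qquad\bar F(s)=s+\phi(s).$$

For small $\epsilon$, the slope of $\bar F$ lies in $[1/2,3/2]$. Its increments are nonrandom.

Let $\zeta=(\widehat F-\bar F)_+$ on $|s-t|\le8\rho$, and $\zeta=0$ elsewhere. Then $\zeta$ vanishes at $0$, at $1$, and for $|s-t|\ge2\rho$. Its supremum lies in $(\epsilon B,4\epsilon B]$, and it decreases at rate at most $3/2$. Hence

$$\int\zeta\ge\epsilon^2B^2/3,\qquad{\rm TV}(\zeta)\le C\rho.\tag{6.18}$$

The function $\widehat F-\zeta$ is nondecreasing. Differentiating the likelihood in its direction gives

$$\mathbb P_n\{\zeta(I)/\widehat F(I)\}\ge0.$$

Put $B_0=Y+(1-\epsilon)B$, so that $g>B_0$ wherever $\zeta>0$. Only cells with an endpoint $u\in(0,1)$ within $2\rho$ of $t$ matter. In the following list $u$ may be either endpoint, and $s$ denotes the other one. On observed cells, $\zeta(I)/\widehat F(I)$ is bounded above by $\Gamma(I)$, defined as follows.

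**(a)** If $|I|\le\ell=\lambda\rho$, where $\lambda<1$ is chosen below, let $\Gamma=1$. This is valid because $\zeta(I)\le\widehat F(I)$.

**(b)** If $I$ is interior and $\ell<|I|\le4\rho$, let $\Gamma=\zeta(I)/\bar F(I)$. This is valid because a nonzero $\zeta(I)$ has the sign of $\widehat F(I)-\bar F(I)$.

**(c)** If $I$ is a boundary cell and $\ell<|I|\le4\rho$, let

$$\Gamma=\frac{\zeta(I)}{|I|}-\frac{\zeta(u)B_0}{5\rho|I|}.$$

Such cells occur only when $Y=0$. The bound follows from $g(s)=0$ and $0<B_0\le\rho$.

**(d)** If $|I|>4\rho$, let

$$\Gamma=\frac{\zeta(I)}{|I|}+\zeta(u)\frac{g(s)-B_0+\epsilon B}{|I|^2}.$$

To check (d), put $y=B_0-g(s)$ and suppose $\zeta(u)>0$. Then $\widehat F(I)\ge|I|+y$ if $u$ is the right endpoint, and $\widehat F(I)\le|I|-y$ if it is the left. By (6.17), $|y|\le|I|/2$ and $2y^2/|I|\le Cx/K\le\epsilon B$. Expanding the reciprocal gives the bound.

Set $\Gamma=0$ on all other cells. Then $\mathbb P_n\Gamma\ge0$.

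*Step 3: the population term.* By (6.4), $P\Gamma=\int\{\Gamma(I)|I|-\zeta(I)\}\,d\nu$.

By (6.8), the cells in (a) contribute at most $C\rho m(\ell)$, plus $C\rho\ell$ if boundary cells occur. This is at most $C\lambda^\gamma\rho^3\bar\omega$.

The cells in (b) contribute $-\int\zeta(I)\Theta(I)\,d\nu$, where $\Theta(I)=\phi(I)/\bar F(I)$. We have

$$|\Theta|\le C\epsilon B/\rho,\qquad|\Theta((u-z,u])-\Theta((u,u+z])|\le C\epsilon Bz/\rho^2 .$$

Pair these two cells and use (6.7). The coefficient of $\zeta(u)$ is then at most $C\epsilon Bm(4\rho)/\rho^2$. Unpaired cells occur only if $d(t)\le6\rho$, and they add at most $C\epsilon B\rho^{-1}\int q$. So (b) contributes at most $C\epsilon B\bar\omega\int\zeta$.

The cells in (c) and (d) contribute at most

$$\int\zeta\Omega\,(A_\rho-B_0+\epsilon B)+C\lambda\rho^3\bar\omega .$$

The last term accounts for the boundary cells assigned to (a).

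Now fix $\epsilon$ so small that these bounds sum to at most

$$\int\zeta\Omega\,(A_\rho-Y-3B/4)+C\lambda^\gamma\rho^3\bar\omega .$$

By (6.18), $B\int\zeta\Omega\ge c_K\rho^3\bar\omega$. For sufficiently small $\lambda$, depending on $K$, we obtain

$$P\Gamma\le\int\zeta\Omega\,(A_\rho-Y-5B/8).\tag{6.19}$$

*Step 4: the empirical term.* We show that, on the event under consideration, $|(\mathbb P_n-P)\Gamma|\le\rho\,\Xi$ for a random variable $\Xi$ with

$$\|\Xi\|_p\le C_K\Big(\sqrt{p\rho\bar\omega/n}+\frac p{n\rho}\Big).\tag{6.20}$$

For (a), apply (6.9) to a fixed set of probability at most $C\rho^3\bar\omega$.

Apart from the term containing $g(s)$, every other term is a bounded scalar multiple of $\zeta(u)\varphi(I)$. Here $\varphi$ is nonrandom, $|\varphi|\le C/|I|$, and $\varphi$ is supported on $|I|>\ell$, $|u-t|\le2\rho$. Thus $P\varphi^2\le C_K\rho\bar\omega$. Write $\zeta$ as a signed mixture of indicators of intervals, with total mass at most $C\rho$, and apply (6.9).

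For $\zeta(u)g(s)/|I|^2$, write in addition $g(s)=\int e_y(s)\,dy$, with $e_y$ from (6.11). By (6.17), only the range $S=|y-t|\ge\rho$, $|s-y|\le\sqrt{\rho S}/10$, $0<s<1$ contributes. On this nonrandom strip, the function $|I|^{-2}$ is at most $CS^{-2}$. The $P$-integral of its square is at most

$$CS^{-4}\cdot\rho\sqrt{\rho S}\cdot S\omega(\rho)=C\rho^{3/2}S^{-5/2}\omega(\rho).$$

Apply (6.9) and integrate over $y$. This completes the proof of (6.20).

*Step 5: conclusion.* Use Markov's inequality, (6.3) and a union bound over $(\rho,B)$ and the two signs. We get $|(\mathbb P_n-P)\Gamma|\le(B/8)\int\zeta\Omega$, except on an event whose probability has $p$th root at most $C_K\sqrt{p\min(\sigma^2,\delta x)}/x$.

Off that event, $\mathbb P_n\Gamma\ge0$ and (6.19) imply

$$\int\zeta\Omega\,(A_\rho-Y)\ge\frac B2\int\zeta\Omega .$$

Jensen's inequality and (6.18) then give

$$\int_{|u-t|\le2\rho}|A_\rho(u)-Y|^p\,du\ge c\,\theta x\,(\theta x/2)^p .$$

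The probability that this holds for some possible $\rho$ is at most

$$CK^3\Big\{\frac2{\theta x}\sup_{\rho,u}\|A_\rho(u)-Y\|_p\Big\}^p .$$

For large $C_0$ we have $CK^3\le2^p$. Adding the $p$th roots of the three probabilities proves the lemma. □

### Proofs of the theorems

**Proof of Theorem 3.1.** We choose $\theta$, then $K$, then $\Lambda\ge1$. Put $p_0=C_0\log K$ and

$$N=\max\Big\{\Lambda\sigma,\ \sup_{p\ge p_0}\sup_t\|g(t)\|_{2p}/\sqrt p\Big\}.$$

This is finite because $|g|\le1$. For $p\ge p_0$, the number $x=\sqrt pN$ is $p$-admissible.

Apply Lemma 6.4 with $Y=0$. If $\rho=1$, then $A_\rho=0$. Otherwise $x\le\rho/K\le1/K$, and Lemma 6.3 with (6.5) gives

$$\|A_\rho(u)\|_p\le\{C/\Lambda+CK^{-\gamma/8}+\varpi(1/K)\}\,x .$$

Given $\theta$, we can therefore choose $K$ and then $\Lambda$, independently of $n$, so that

$$\Pr(|g(t)|>\theta\sqrt pN)\le2^{-p}\qquad\text{for all }t\text{ and all real }p\ge p_0.\tag{6.21}$$

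Integrating this tail bound gives $\|g(t)\|_{2p}\le C_1\theta\sqrt pN$ for $p\ge p_0$, where $C_1\ge1$ is an absolute constant. Take $\theta=1/(2C_1)$. Then $N\le\max(\Lambda\sigma,N/2)$, so $N=\Lambda\sigma$, and (6.21) is the asserted inequality.

The uniform bound follows from monotonicity and a union bound over a grid of mesh $\sigma$. □

**Proof of Theorem 3.2.** Let $t=t_n$ converge to an interior point.

*Step 1: linearization.* Work on the quantile scale. Fix a small $\theta$. Let $K=\theta^{-C_2}$ with $C_2$ large, $p=C_0\log K$, and $x=C_3\sqrt p\,\sigma$. By Theorem 3.1, $x$ is $p$-admissible for a suitable $C_3$ that does not depend on $\theta$. Put $\bar f=\kappa_{t,Kx}$ and $Y=\int\bar fg$.

Take $\rho,u$ as in Lemma 6.4, with $n$ large. For $v$ in the support of $\bar f$,

$$f_{u,\rho}(s)\le\frac{CJ(v,s)}{\omega(\rho)},\qquad1-\int f_{u,\rho}\le\frac{Ck(v)}{\omega(\rho)} .$$

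For any $\eta$ with $\mathcal E(\eta)<\infty$, Jensen's inequality gives

$$\Big\{\int(f_{u,\rho}-\bar f)\eta\Big\}^2\le\iint\bar f(v)f_{u,\rho}(s)\{\eta(s)-\eta(v)\}^2\,ds\,dv+\Big(1-\int f_{u,\rho}\Big)\int\bar f\eta^2\le\frac{C\mathcal E(\eta)}{x\omega(\rho)}.$$

By (6.3) and (3.2), $|f_{u,\rho}-\bar f|_*^2\le C_Kn\delta x=o(n\sigma^2)$. Lemma 6.3 now yields

$$\limsup_n\ \sup_{\rho,u}\|A_\rho(u)-Y\|_p/x\le CK^{-\gamma/8}.$$

For large $C_2$, Lemmas 6.4 and 6.3 therefore imply

$$\limsup_n\Pr(|g(t)-Y|>\theta x)\le2^{-p},\qquad\limsup_n\|Y-Z(\eta_{\bar f})\|_2/x\le\theta .$$

Let $f$ be any nonrandom probability density bounded by $C/\delta$ and supported within $C\delta$ of $t$. By (6.6), $Z(\eta_{\bar f})-Z(\eta_f)=o_p(\sigma)$.

As $\theta\downarrow0$, we have $p\to\infty$ and $\theta x/\sigma=O(\theta\sqrt{\log(1/\theta)})\to0$. Hence

$$g(t)=Z(\eta_f)+o_p(\sigma).\tag{6.22}$$

This conclusion does not depend on the time scale.

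*Step 2: the variance.* Return to the original scale, with $t\to t_0$, and take $f=\kappa_{t,\delta}$. Let $\chi$ be smooth, compactly supported in $(0,1)$, and equal to one near $t_0$. Define

$$G_t=(1+L_0)^{-1}\kappa_{t,\delta}\ge0,\qquad\eta^t=\chi G_t/b .$$

Since $b$ and $\chi$ are Lipschitz,

$$|L\eta^t(u)-\chi(u)L_0G_t(u)|\le C\Big\{G_t(u)+\int G_t(v)q(|u-v|)\,dv\Big\}.$$

Thus $|L\eta^t-f|_2\le C|G_t|_2$, and so $\mathcal E(\eta^t-\eta_f)\le C|G_t|_2^2$.

By (6.2), (6.3) and the bound $|\kappa^\wedge(z)-1|\le Cz^2$,

$$\int\frac{\big|\kappa^\wedge(\delta\xi)^i-1\{|\xi|\le1/\delta\}\big|}{1+\psi(\xi)}\,d\xi\le Cn\delta^2,\qquad i=1,2.\tag{6.23}$$

Under (3.2), $\omega$ is unbounded, since otherwise $\sigma^2\le1/(n\delta)\le C\delta^2$. So $\psi(\xi)\to\infty$. As $n\sigma^2\to\infty$, it follows that

$$|G_t|_2^2=\frac1{2\pi}\int\frac{\kappa^\wedge(\delta\xi)^2}{(1+\psi(\xi))^2}\,d\xi=o(n\sigma^2).$$

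We may therefore replace $\eta_f$ by $\eta^t$ in (6.22). If also $t'\to t_0$, then by (6.23),

$$\mathcal E(\eta^t,\eta^{t'})=\int\kappa_{t,\delta}\,\eta^{t'}+o(n\sigma^2)=\frac{v_0}\pi\int_0^{1/\delta}\frac{\cos\xi(t-t')}{1+\psi(\xi)}\,d\xi+o(n\sigma^2).\tag{6.24}$$

Fourier inversion and (6.1) give $|G_t|_\infty\le Cn\sigma^2\le Cn\delta$ and $|G_t'|_\infty\le C/\{\delta^2\omega(\delta)\}=Cn\delta$. Hence, with or without (3.2),

$$|(\eta^t)'|_\infty\le Cn\delta.\tag{6.25}$$

Each of the $n$ independent centered summands in $Z(\eta^t)/\sigma$ is thus bounded by $C\delta/\sigma\to0$. The Lindeberg theorem and (6.24) give the joint normal limit. Theorem 3.1 gives convergence of moments. □

**Proof of Theorem 3.3.** Let $\eta=\eta^{t_0}$ from the preceding proof. Even without (3.2), the estimates there give $\mathcal E(\eta)\le Cn\sigma^2$. Since $\kappa^\wedge\ge0$ everywhere and $\kappa^\wedge\ge\cos1$ on $[-1,1]$, we also have $\eta(t_0)\ge cn\sigma^2$. Under (3.2), both quantities are asymptotic to $v_0n\sigma^2$, by (6.23) and (6.24).

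Consider $F_\vartheta=F_0+\vartheta\eta/(n\sigma)$ for $|\vartheta|\le T$. By (6.25), its density differs from $f_0$ by at most $CT\delta/\sigma$. For a small fixed $T$, these densities are at least $f_0/2$ and $F_\vartheta\in\mathcal F_\epsilon$. Under (3.2) this holds for every fixed $T$ once $n$ is large. The Fisher information in the sample is at most

$$\mathcal I=(1+CT\delta/\sigma)\,\mathcal E(\eta)/(n\sigma^2).$$

Apply the van Trees inequality (Gill and Levit, 1995) with prior density $T^{-1}\cos^2(\pi\vartheta/2T)$. The Bayes risk for $F_\vartheta(t_0)$ is at least

$$\frac{\{\eta(t_0)/(n\sigma)\}^2}{\mathcal I+\pi^2/T^2}.$$

This is at least $c\sigma^2$. Under (3.2), divide by $\sigma^2$, and let $n\to\infty$ and then $T\to\infty$ to obtain $v_0$. □

**Proof of Theorem 3.4.** Work on the quantile scale. Fix a large $K$ and put $y=t_0+2K\delta$. With probability tending to one, an observed endpoint lies in $(t_0,t_0+K\delta]$.

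Suppose that $F_n^{(1)}(t_0)>y+\delta$. By the max–min formula for isotonic regression (Robertson, Wright and Dykstra, 1988), there is then $z\in(0,y-K\delta]$ such that

$$\frac1n\sum_{s\in[z,y]}\Big\{\pm\frac1{|I|}-\frac{y+\delta-s}{|I|^2}\Big\}>0.\tag{6.26}$$

The sum is over endpoints $s$ of observed cells $I$. Terms with $|I|\le\delta$ are nonpositive, so we discard them.

Consider $y-z\in[r,2r]$, where $r=2^iK\delta<y$. The drift term in (6.26) is at least

$$\frac r{2n}\sum_{s\in[y-r,\,y-r/2],\ |I|>\delta}|I|^{-2}.$$

This has mean at least $cr^2\omega(\delta)$. Its variance divided by its squared mean is at most $C/\{n\delta^2r\omega(\delta)\}=C\delta/r$. It therefore exceeds half its mean, except with probability $C\delta/r$.

By (6.4) and (6.8), the mean of $n^{-1}\sum\pm1/|I|$ is at most $Cm(\delta)\le C\delta^2\omega(\delta)$. Here the discarded boundary cells only lower the bound. For large $K$ this mean is small compared with the drift.

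The supremum over $z$ of the centered sum has second moment at most $Cr\omega(\delta)/n$, by (6.9). If $r>t_0/4$, an additional $C(\log n)/n$ accounts for cells near zero. Chebyshev's inequality now bounds the probability of (6.26) in this range of $z$ by $C\delta/r$, plus $o(1)$ for the boundedly many $r>t_0/4$.

Summing over $i$ gives $C/K+o(1)$. The lower deviation is symmetric, and the first assertion follows.

For the second, suppose that $\alpha_n\{F_n^{(1)}(t_0)-F_0(t_0)\}$ has a nondegenerate limit, with $\alpha_n>0$. Then $\liminf\alpha_n\delta>0$. Under (3.2), $\alpha_n\sigma\to\infty$, and Theorem 3.2 gives $\alpha_n|g(t_0)|\to\infty$ in probability. □

**Proof of Theorem 3.5.** By Theorem 3.1 and $\sigma/w\to0$, the difference quotient in $\widehat s_n^{\,2}$ converges in probability to $f_0(t_0)$. Since $a$ is Lipschitz,

$$E\widehat\psi(\xi)=\{a(t_0,t_0)+O(w)\}\psi(\xi)+O(1),$$

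uniformly in $\xi$.

The statistic $\widehat\psi(\xi)$ is an average of nonnegative terms bounded by $2\xi/w$. Fix $K$. For $0<\xi\le K/\delta$, Bernstein's inequality and (6.3) bound the probability of a deviation larger than $\epsilon(1+\psi(\xi))$ by $2\exp(-c_K\epsilon^2w/\sigma^2)$. We have $w/\sigma^2\ge cn^{5/12}$ and $|\widehat\psi'|\le2/w$. A grid of polynomial size therefore gives

$$\sup_{0\le\xi\le K/\delta}\frac{|\widehat\psi(\xi)-E\widehat\psi(\xi)|}{1+\psi(\xi)}\to_p0 .$$

With probability tending to one, $1+\widehat\psi\asymp1+\psi$ on this range, with constants independent of $K$. Taking $K$ large, (6.1) and (6.2) then give $\widehat\xi\asymp1/\delta$. Hence $\widehat s_n\asymp\sigma$ with probability tending to one.

Under (3.2), replacing $\widehat\xi$ by $1/\delta$ changes the integral by $O_p(n\delta^2)=o_p(n\sigma^2)$. Bounded ranges of $\xi$ are also negligible, and $\psi(\xi)\to\infty$. Thus $\widehat s_n^{\,2}/\sigma^2\to_pv_0$, and Theorem 3.2 completes the proof. □
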